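# Almost polynomial disjunctions for knapsack and fixed-charge sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how deeply one must branch on general splits to bring the LP relaxation of a 0/1 knapsack problem, or of a single-node fixed-charge flow problem with nonnegative costs, within a factor $1+\epsilon$ of the optimum. Depth $O(\log(1/\epsilon)(\log\log(1/\epsilon))^2)$ always suffices, whatever the number of variables and the size of the data, and depth $\log(1/\epsilon)-O(1)$ can be necessary. The trees depend on the objective. We prove that they exist, and do not claim an efficient construction.

## 1 Introduction

Bienstock and McClosky [7] showed that disjunctions chosen with the objective in view give provably tight relaxations of knapsack and fixed-charge sets. Their disjunctions have a number of terms that grows with the number of variables and is exponential in $1/\epsilon$. Dynamic programming, in contrast, approximates a knapsack problem in time polynomial in $1/\epsilon$ [14]. We show that disjunctions applied to the ordinary LP relaxation can come close to this rate, with no dependence on the number of variables.

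A *split* is a disjunction $\alpha^Tx\le\alpha_0\ \vee\ \alpha^Tx\ge\alpha_0+1$ on the integer variables, with $\alpha$ and $\alpha_0$ integral. It is a *counting split* if $\alpha$ is a 0/1 vector. A *split tree* over a polytope $Q$ is a finite binary tree with root $Q$, in which the children of a node are its intersections with the two sides of a split. The leaves, some of which may be empty, are the terms of a valid disjunction. When $Q$ is the LP relaxation of a problem, the *value* of the tree is the best LP value attained on a leaf. These are the general branch-and-bound trees of [9], [10], also studied as stabbing planes proofs [4].

Throughout, problem data are integral, logarithms are to base 2, $0<\epsilon\le1/4$, and
$$D(\epsilon)=\log(1/\epsilon)\,\bigl(\log\log(1/\epsilon)\bigr)^2 .$$
All implied constants are absolute. They are large, and we have not tried to reduce them.

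### 1.0.1 Minimum and maximum knapsack

In Section 3 we treat the problems
$$\mathcal{KMIN}:\quad v^Z=\min\{c^Tx:\ w^Tx\ge b,\ x\in\{0,1\}^N\},$$
$$\mathcal{KMAX}:\quad v^Z=\max\{c^Tx:\ w^Tx\le b,\ x\in\{0,1\}^N\},$$
where $c_j>0$ and $0<w_j\le b$. We assume that $\mathcal{KMIN}$ is feasible.

For $\mathcal{KMIN}$, the disjunction of [7] attains ratio $1+\epsilon$ with $N(1/\epsilon)^{O(1/\epsilon^2)}$ terms. Grobben, Moura and Yaman [13] carry that method over to related covering sets, again with size exponential in $1/\epsilon$. For $\mathcal{KMAX}$, [7] gives a three-term disjunction with ratio about $1.79$. Encz, Mastrolilli and Vercesi [11] show that branching on single variables reaches ratio $1+\epsilon$ within $N^{O(1/\epsilon^2)}$ nodes. Formulations that must serve all objectives at once [6], [3] pose a different problem, which we do not address.

**Theorem 1.1** *For every instance of $\mathcal{KMIN}$ or $\mathcal{KMAX}$ there exists a split tree over the LP relaxation, of depth $O(D(\epsilon))$, whose value is within a factor $1+\epsilon$ of $v^Z$. In particular, the tree has $(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$ leaves.*

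Thus the relative gap after $d$ levels of well-chosen branching is $2^{-\Omega(d/\log^2d)}$. By Balas' theorem [1], the convex hull of the leaves has an extended formulation of size $N(1/\epsilon)^{O((\log\log(1/\epsilon))^2)}$. In Section 5 we show that the depth is optimal up to the factor $(\log\log(1/\epsilon))^2$.

**Theorem 1.2** *For each $\epsilon$ there are instances of $\mathcal{KMIN}$ and of $\mathcal{KMAX}$ for which every split tree with value within a factor $1+\epsilon$ of $v^Z$ has at least $\lfloor 1/(100\epsilon)\rfloor$ leaves.*

The disjunction of [7] for $\mathcal{KMIN}$ only counts the items chosen from various sets. Even in that restricted class the exponential dependence can be removed.

**Theorem 1.3** *The accuracy in Theorem 1.1 can also be attained using counting splits only, with depth $(\log(1/\epsilon))^{O(1)}$.*

### 1.0.2 Single-node fixed-charge sets

Section 4 concerns the problem
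$$\mathcal{FXN}:\quad v^Z=\min\Big\{f^Tx+c^Ty:\ \sum_{j\in I^+}y_j-\sum_{j\in I^-}y_j=b,\ \ 0\le y_j\le u_jx_j,\ \ x\in\{0,1\}^N\Big\}.$$
Here $I^+,I^-$ partition the arcs and $f,c,u\ge0$. The construction in [7] uses $N^2(1/\epsilon)^{O(1/\epsilon^2)}$ terms.

**Theorem 1.4** *For every feasible instance of $\mathcal{FXN}$ there exists a split tree over the LP relaxation, of depth $O(D(\epsilon))$, whose value is at least $v^Z/(1+\epsilon)$.*

Since $\mathcal{KMIN}$ is the case with $I^-=\emptyset$ and no flow costs, Theorem 1.2 applies here too.

### 1.0.3 Programs with few rows

The same technique gives exact bounds when the constraint coefficients are small.

**Theorem 1.5** *Consider $v^Z=\min\{c^Tx: Mx\le b,\ x\in\{0,1\}^N\}$, where $M$ has $m$ rows and entries of absolute value at most the positive integer $\Delta$. Let $L=m\log(4N\Delta)$. There exists a split tree over the LP relaxation, of depth $O(L\log^2L)$, whose value is $v^Z$. If the program is infeasible, all leaves are empty.*

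For fixed $m$ and $\Delta=N^{O(1)}$, this gives $N^{O((\log\log N)^2)}$ leaves for any objective. Branching on single variables can need exponentially many [15].

A straightforward adaptation of Savitch's recursion [18] gives depth $O(\log^2(1/\epsilon))$ in Theorem 1.1; see Lemma 2.2. The main work is to replace the second logarithm by $(\log\log(1/\epsilon))^2$.

A comparable saving appears in the polynomial-space algorithm of Rohwedder and Węgrzycki [17], which exploits optimal solutions of small support. A split tree cannot restrict attention to such solutions, since it must bound every fractional point of every leaf. We use instead a local limit argument of the kind familiar from dense subset sum [12] and lattice point counting [2]. The idea that, when such an argument fails, most coefficients have a low-dimensional additive description is borrowed from inverse Littlewood–Offord theory [16].

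We leave open whether $(1/\epsilon)^{O(1)}$ leaves always suffice.

### 1.1 Remarks on split trees

Write $x(I)=\sum_{j\in I}x_j$ and $w_Ix=\sum_{j\in I}w_jx_j$. Let $\|t\|$ be the distance from the real number $t$ to the nearest integer. This function is concave on $[0,1]$. Empty nodes are never split, and we usually ignore them.

Suppose that $\alpha$ is rational and that $\alpha^Tx$ ranges over an interval of length $\ell$ on a node. After scaling $\alpha$, one split produces children on which the range has length at most $\ell/2$. We call this *bisecting* $\alpha^Tx$. If $\alpha$ is integral, then $\log(\ell+1)+O(1)$ levels of splits on $\alpha$ make $\alpha^Tx$ a constant integer on each nonempty leaf. We call this *fixing* $\alpha^Tx$.

**Definition 1.6** *For $S\subseteq[0,1]^N$ and $c\in\mathbb R^N_+$, the* mass *of $c$ on $S$ is $\mu_S(c)=\sup_{x\in S}\sum_jc_j\|x_j\|$. We write $\mu_S(E)$ when $c$ is the indicator vector of a set $E$.*

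**Lemma 1.7** *Let $S\subseteq[0,1]^N$ be nonempty and convex, and let $c\ge0$.*

*(a) $\sum_jc_j|x_j-x'_j|\le2\mu_S(c)$ for all $x,x'\in S$.*

*(b) There is $z\in\{0,1\}^N$ such that $\sum_jc_j|x_j-z_j|\le3\mu_S(c)$ for all $x\in S$.*

*(c) If $c$ is rational, any polytope $Q\subseteq[0,1]^N$ has a split for which one child is disjoint from $S$ and the other child $Q'$ has $\mu_{Q'}(c)\le3\mu_S(c)$.*

*Proof.* Part (a) holds because $\|(x_j+x'_j)/2\|\ge|x_j-x'_j|/2$. For (b), round any one point of $S$ to a nearest 0/1 vector and use (a).

For (c), scale $c$ to be integral. On the cube, $\sum_jc_j|x_j-z_j|$ is an affine function with integer coefficients. Split according to whether it is at most $\lfloor3\mu_S(c)\rfloor$ or at least $\lfloor3\mu_S(c)\rfloor+1$. The claim follows from (b) and $\|x_j\|\le|x_j-z_j|$. ■

### 1.2 Remarks on convex bodies

A *body* is a full-dimensional compact convex set $X\subseteq\mathbb R^r$ with $X=-X$. Put
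$$h_X(\theta)=\max_{y\in X}\theta\cdot y,\qquad X^\circ=\{\theta:h_X(\theta)\le1\},\qquad \nu(X)=r!\,2^{-r}\operatorname{vol}(X).$$
Thus $\nu(\operatorname{conv}\{\pm g_1,\dots,\pm g_r\})=|\det(g_1,\dots,g_r)|$. When $r=0$ we set $\nu=1$. The next lemma collects standard estimates.

**Lemma 1.8** *Let $X,B,G$ be bodies in $\mathbb R^r$, $r\ge1$.*

*(a) $X$ contains a basis $g_1,\dots,g_r$ of $\mathbb R^r$ whose dual basis lies in $X^\circ$.*

*(b) $\nu(X)\nu(X^\circ)\ge1$.*

*(c) The lattice $\mathbb Z^r$ has a basis $\theta_1,\dots,\theta_r$ with $\prod_lh_X(\theta_l)\le(r!)^2\nu(X)$.*

*(d) For $\theta\ne0$, the slab $|\theta\cdot y|\le h_X(\theta)/(2r)$ contains at most half the volume of $X$.*

*(e) If $t>0$ and $\operatorname{vol}(B)=2^g\operatorname{vol}(B\cap t^{-1}G)$, then $\operatorname{vol}\big(G+\frac t{2r^2}B\big)\le2^{g+3}\operatorname{vol}(G)$.*

*Proof.* (a) This is Auerbach's lemma: maximize the determinant over $X^r$ and apply Cramer's rule.

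(b) The two bases in (a) have reciprocal determinants.

(c) Minkowski's second theorem [8] gives linearly independent integer vectors $\zeta_l$, in nondecreasing order of $h_X$, with $\prod_lh_X(\zeta_l)\le2^r/\operatorname{vol}(X^\circ)\le r!\,\nu(X)$. By the Hermite normal form, $\mathbb Z^r$ has a basis $\theta_l=\sum_{i\le l}t_{li}\zeta_i$ with $0\le t_{li}\le1$. Then $h_X(\theta_l)\le l\,h_X(\zeta_l)$.

(d) Take $\theta$ of unit length. By Brunn's theorem the largest section orthogonal to $\theta$ is the central one; let $s$ be its area. The slab contains volume at most $sh_X(\theta)/r$, while $X$ contains a bipyramid of volume $2sh_X(\theta)/r$.

(e) Let $Y=B\cap t^{-1}G$. Take a maximal family of disjoint translates of $Y$ with centers in $B/r$. They lie in $(1+1/r)B$, so there are at most $e2^g$ of them. By maximality, that many translates of $2Y\subseteq 2t^{-1}G$ cover $B/r$. Hence that many translates of $G/r$ cover $\frac t{2r^2}B$, and that many translates of $(1+1/r)G$ cover $G+\frac t{2r^2}B$. Finally, $e^2<8$. ■

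## 2 Rounding with one linear form held constant

Fix $p,w\in\mathbb Z^N$. A set $Q\subseteq[0,1]^N$ is *settled on* $J$ if for every $x\in Q$ there is $z\in\{0,1\}^J$ with
$$p_Jz=p_Jx\qquad\text{and}\qquad w_Jz\le w_Jx .$$
This property passes to subsets of $Q$. If it holds on two disjoint index sets, it holds on their union. All our upper bounds come from the following result, which places no restriction on $N$ or on the size of $w$.

**Theorem 2.1** *Let $W\ge4$ and $L=\log W$. Let $Q\subseteq[0,1]^N$ be a polytope and $J$ an index set such that $\mu_Q(J)\le W$ and $|p_j|\le W$ for $j\in J$.*

*(a) There is a split tree over $Q$ of depth $O(L\log^2L)$ whose leaves are all settled on $J$.*

*(b) There is such a tree of depth $L^{O(1)}$ that uses only counting splits.*

By increasing $W$, we assume that $L$ is an integer larger than a suitable absolute constant. The bound $|p_j|\le W$ on $J$ is in force throughout this section. We start with an easier result, which is efficient when the mass is small.

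**Lemma 2.2** *If $\mu_Q(J)\le k$, where $2\le k\le W$, then there is a split tree of depth $O(L\log k)$ whose leaves are settled on $J$.*

*Proof.* Replacing $x_j$ by $1-x_j$ and negating $p_j,w_j$ changes nothing of substance. By Lemma 1.7(b) we may therefore assume that $x(J)\le3k$ on $Q$. For $I\subseteq J$ let
$$\omega(I,\beta)=\min\{w_Iz:\ z\in\{0,1\}^I,\ p_Iz=\beta\},$$
with value $+\infty$ if there is no such $z$. Call a node *deficient on* $I$ if $p_Ix$ is a constant integer $\beta$ on it and $w_Ix<\omega(I,\beta)$ at all its points.

Fix $p_Jx=\beta$. If $\omega(J,\beta)$ is finite, split on $w_Jx\ge\omega(J,\beta)$ or $w_Jx\le\omega(J,\beta)-1$. Every resulting node is settled or deficient on $J$. It remains to split deficient nodes until they are empty.

Suppose that a node is deficient on $I$ and satisfies $x(I)\le\kappa$ for an integer $\kappa$. If $\kappa=0$ the node is empty, because $\omega(I,0)\le0$. Otherwise let $h=\lfloor\kappa/2\rfloor$. We show that $O(L)$ levels lead to nodes that are deficient on some $I'$ with $x(I')\le h$. Repeating this $O(\log k)$ times proves the lemma.

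Split on $x(I)\le h$ or $x(I)\ge h+1$. Only the second child needs further work. Put $I_{\le s}=\{j\in I:p_j\le s\}$. Binary search on $s$, with the splits $x(I_{\le s})\le h\ \vee\ x(I_{\le s})\ge h+1$, finds an $s$ with $x(I_{\le s-1})\le h$ and $x(I_{\le s})\ge h+1$. Let $I_-,I_0,I_+$ be the parts of $I$ where $p_j$ is less than, equal to, and greater than $s$. Then $x(I_-)\le h$ and $x(I_+)\le h$.

Fix $p_{I_-}x=\beta_-$ and $x(I_0)=n_0$. Then $p_{I_+}x$ is also a constant integer $\beta_+$. Choosing the $n_0$ items of least weight in $I_0$ shows that $w_{I_0}x\ge\omega(I_0,sn_0)$.

If $\omega(I_-,\beta_-)=\infty$, the node is deficient on $I_-$. Otherwise split on $w_{I_-}x\le\omega(I_-,\beta_-)-1$ or $w_{I_-}x\ge\omega(I_-,\beta_-)$. The first child is deficient on $I_-$. The second is deficient on $I_+$, since
$$\omega(I,\beta)\le\omega(I_-,\beta_-)+\omega(I_0,sn_0)+\omega(I_+,\beta_+).\qquad ■$$

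This argument spends $O(L)$ levels to halve the mass. The main step is to take its square root at almost the same price.

**Lemma 2.3** *Suppose that $\mu_Q(J)\le k$, where $L^{600\log L}\le k\le W$. There is a split tree of depth $O(L\log L)$ in which each leaf $Q'$ is settled on some $R\subseteq J$ with $\mu_{Q'}(J\setminus R)\le\sqrt k$.*

*Proof of Theorem 2.1(a).* Apply Lemma 2.3 with $k=W,W^{1/2},W^{1/4},\dots$, each time to the indices not yet settled. After at most $\log L$ applications we have $\log k<600\log^2L$, and Lemma 2.2 finishes the tree. ■

Sections 2.1–2.5 prove Lemma 2.3. We replace the numbers $p_j$ by integer vectors $a_j$ that record their additive structure. Points that are fractional enough can be rounded without changing $\sum_ja_jx_j$. As a result, the points that cannot be rounded have small mass in some common direction, which one split can exploit. A volume potential limits how often this happens.

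Until the end of Section 2 we assume
$$\mu_Q(J)\le k,\qquad L^{160}\le k\le W,\qquad H=k^{1/20}\ge L^8 .$$
The stronger lower bound on $k$ is needed only in Lemma 2.11.

### 2.1 Frames

**Definition 2.4** *A* frame *$\mathcal F$ of rank $r$ consists of a set $R\subseteq J$ and vectors $a_j\in\mathbb Z^r$ $(j\in R)$ that generate the group $\mathbb Z^r$, such that $p_j$ is a linear function of $a_j$ on $R$. We write*
$$Ax=\sum_{j\in R}a_jx_j,\qquad B=\operatorname{conv}\{\pm a_j:j\in R\},\qquad\Phi(\mathcal F)=\log\nu(B)+r\log H .$$

Note that $\nu(B)\ge1$, and that $h_B(\theta)\ge1$ for every nonzero $\theta\in\mathbb Z^r$. Integer vectors that generate a smaller lattice are made into a frame by expressing them in a basis of that lattice. The choice of basis does not affect $\nu$.

The *initial frame* is obtained in this way from the numbers $p_j$, $j\in J$. It has $r\le1$ and $\Phi\le2L$. Our operations never increase $\Phi$, so all frames below have $\Phi\le2L$. Hence $r\log H\le2L$, $k^r\le2^{40L}$ and $\nu(B)\le2^{2L}$. With Lemma 1.8(b), this gives
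$$r\le L,\qquad r!\le2^L,\qquad\operatorname{vol}(k^{-1}B^\circ)\ge2^{-43L}.\tag{1}$$
Distinct points of $k^{-1}B^\circ$ are distinct modulo $\mathbb Z^r$, so the last bound also holds in the torus $\mathbb T^r=\mathbb R^r/\mathbb Z^r$.

Let $R'\subseteq R$ and $\theta\in\mathbb R^r$ satisfy $\|\theta\cdot a_j\|\le H^{-3}$ for all $j\in R'$. Let $n_j$ be the integer nearest to $\theta\cdot a_j$. The *reduction* $\mathcal F[\theta,R']$ is the frame obtained from the vectors $(a_j,n_j)$, $j\in R'$. We call $\mathcal F[0,R']$ the *restriction* to $R'$.

If $n_j$ is a linear function of $a_j$ on $R'$, the reduction is just the restriction. Otherwise its rank exceeds that of the restriction by one, and we call it a *lift*.

**Lemma 2.5** *Let $\mathcal F'$ be the restriction to $R'$, let $r'$ be its rank, and let $U=\operatorname{span}\{a_j:j\in R'\}$. Write $\nu'$ for normalized volume in $U$, in the coordinates of $\mathcal F'$.*

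*(a) If a body $X$ contains $t^{-1}B$, then $\nu'(X\cap U)\le t^{r-r'}\nu(X)$.*

*(b) $\Phi(\mathcal F')\le\Phi(\mathcal F)$. The decrease is at least 1 if the $a_j$ $(j\in R')$ fail to generate $\mathbb Z^r$, or if they all lie in a slab $|\theta\cdot y|\le h_B(\theta)/(2r)$ with $\theta\ne0$.*

*(c) Suppose that $\mathcal F[\theta,R']$ is a lift and that $X$ is a body in $U$. In the coordinates of the lift, the set $\{(y,s):y\in X,\ |s-\theta\cdot y|\le\delta\}$ has normalized volume at most $(r'+1)\delta\,\nu'(X)$. In particular, $\Phi(\mathcal F[\theta,R'])\le\Phi(\mathcal F')-\log H$.*

*Proof.* (a) Extend a lattice basis of $\mathcal F'$ to a basis of $\mathbb R^r$ by adding $r-r'$ of the vectors $a_j$. The result is integral, so its determinant is at least 1 in absolute value. The convex hull of $X\cap U$ and the added vectors $\pm a_j/t$ lies in $X$. It has normalized volume at least $t^{-(r-r')}\nu'(X\cap U)$.

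(b) Let $B'$ be the body of $\mathcal F'$. By (a) with $t=1$, we have $\nu'(B')\le\nu(B)$. A drop in rank gains at least $\log H$. A proper sublattice of full rank has index at least 2, which gains at least 1. If the lattice is unchanged, use Lemma 1.8(d).

(c) The lattice of the lift is contained in the product of the lattice of $\mathcal F'$ with $\mathbb Z$. Relative to this product, the normalized volume is exactly $(r'+1)\delta\,\nu'(X)$. For the last claim take $X=B'$ and $\delta=H^{-3}$, and use $r'+1\le H$. ■

### 2.2 Regular points

Fix a frame of rank $r\ge1$. For $x\in[0,1]^N$ and $\theta\in\mathbb T^r$, put
$$q_x(\theta)=\sum_{j\in R}\|x_j\|\,\|\theta\cdot a_j\|^2 .$$

**Definition 2.6** *A point $x$ is* regular *if every $\theta$ with $q_x(\theta)\le L^2$ is congruent modulo $\mathbb Z^r$ to some $\theta'$ with $h_B(\theta')\le L^{-3}$.*

**Lemma 2.7** *Let $x^*\in Q$ be regular, and put $\rho_j=\|x^*_j\|$. Suppose that $x\in\mathbb R^R$ satisfies $|x_j-x^*_j|\le\rho_j/2$ for all $j\in R$, and that $y=Ax$ is integral. Then there is*
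$$\hat x\in\operatorname{conv}\{z\in\{0,1\}^R:Az=y\}$$
*with $|\hat x_j-x_j|\le\rho_j/4$ for all $j\in R$.*

*Proof.* If all $\rho_j$ vanish, take $\hat x=x$. Otherwise, let $Z_j$ be independent 0/1 random variables with means $x_j$. Their variances satisfy $\rho_j/4\le\sigma_j^2\le3\rho_j/2$. Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\varphi_j(s)=\mathbb E\,\mathrm e(s(Z_j-x_j))$. From $|\varphi_j(s)|^2=1-4\sigma_j^2\sin^2(\pi s)$ we get
$$|\varphi_j(s)|\le\exp(-2\rho_j\|s\|^2).\tag{2}$$
Since $\mathbb E|Z_j-x_j|^3\le\sigma_j^2$, Taylor expansion gives
$$\varphi_j(s)=\exp\big(-2\pi^2\sigma_j^2s^2+O(\sigma_j^2|s|^3)\big)\qquad\text{for }|s|\le L^{-3}.\tag{3}$$

Take $i$ with $\rho_i>0$, and $\xi\in\{0,1\}$. By Fourier inversion,
$$P_\xi:=\Pr[AZ=y\mid Z_i=\xi]=\int_{\mathbb T^r}\mathrm e\big((\xi-x_i)\,\theta\cdot a_i\big)\prod_{j\ne i}\varphi_j(\theta\cdot a_j)\,d\theta .$$
The integrand is periodic because $Ax$ is integral.

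Let $\Omega=\{\theta\in\mathbb R^r:h_B(\theta)\le L^{-3},\ q_{x^*}(\theta)\le L^2\}$. This set embeds in $\mathbb T^r$. Outside its image, regularity gives $q_{x^*}>L^2$, so by (2) the integrand has modulus at most $\exp(-L^2)$.

On $\Omega$ we have $\sum_j\sigma_j^2|\theta\cdot a_j|^3=O(1/L)$. By (3), the integrand there equals
$$\big(1+O(1/L)\big)\exp\Big(-2\pi^2\sum_{j\in R}\sigma_j^2(\theta\cdot a_j)^2\Big).$$
Let $\gamma$ be the integral of this exponential over $\Omega$. Since $\sum_j\rho_j\le k$, the set $\Omega$ contains $k^{-1}B^\circ$, and the exponential is at least $1/2$ on that subset. So $\gamma\ge2^{-43L-1}$ by (1). It follows that $P_0$ and $P_1$ both equal $(1+O(1/L))\gamma$, and in particular are positive.

Put $\hat x=\mathbb E[Z\mid AZ=y]$. If $\rho_i=0$, then $\hat x_i=x_i$. Otherwise
$$|\hat x_i-x_i|=\frac{\sigma_i^2\,|P_1-P_0|}{x_iP_1+(1-x_i)P_0}=O(\rho_i/L),$$
which is at most $\rho_i/4$. ■

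Next we show that a few points of a set control the functions $q_x$ of all its points.

**Lemma 2.8** *Any $S\subseteq Q$ contains points $x^1,\dots,x^s$, with $0\le s<44L$, having the following property. If $q_{x^l}(\theta)\le L^4$ for all $l$, then $q_x(\theta)\le L^7$ for all $x\in S$.*

*Proof.* The function $d_x=\sqrt{q_x}$ is even and subadditive on $\mathbb T^r$. Put $n=44L$, so that $(2nL^2)^2\le L^7$. If the lemma fails, we can choose $x^l\in S$ and $\theta_l$, successively for $l=1,\dots,n$, such that
$$d_{x^i}(\theta_l)\le L^2\quad(i<l),\qquad d_{x^l}(\theta_l)>2nL^2 .$$
Let $T_l=\{\theta\in\mathbb T^r:d_{x^i}(\theta)\le(n+1-l)L^2\text{ for all }i\le l\}$, so that $T_0=\mathbb T^r$. For $l\ge1$, the sets $T_l$ and $T_l+\theta_l$ are disjoint, and both lie in $T_{l-1}$. Hence $T_n$ has measure at most $2^{-44L}$. But $T_n$ contains $k^{-1}B^\circ$, contradicting (1). ■

### 2.3 Points that cannot be rounded

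Call $x\in Q$ *bad* for the frame if $Ax$ is integral but no $z\in\{0,1\}^R$ satisfies $Az=Ax$ and $w_Rz\le w_Rx$. Define the zonotope
$$\mathcal Z(x)=\{Au:\ |u_j|\le\|x_j\|\text{ for all }j\in R\}.$$
For $\theta\in\mathbb R^r$, write
$$\mu_S[\theta]=\sup_{x\in S}\sum_{j\in R}|\theta\cdot a_j|\,\|x_j\| .$$
This is a mass in the sense of Definition 1.6. It is also the support function of $\bigcup_{x\in S}\mathcal Z(x)$.

**Lemma 2.9** *Let $r\ge1$, and let $G$ be a body containing $L^6A(x-x')$ for all $x,x'\in Q$. Suppose that the convex hull $S$ of the bad points is nonempty. Then at least one of the following holds.*

*(i) Some rational $\theta\ne0$ has $\mu_S[\theta]\le h_G(\theta)/(6r)$ and $h_B(\theta)\le h_G(\theta)/(2r)$.*

*(ii) Some reduction $\mathcal F[\theta,R\setminus E]$ decreases $\Phi$ by at least 1 and has $\mu_S(E)\le H^7/3$.*

*Proof.* Assume that both fail. We construct a regular point of $S$ and use it to round a bad point.

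First we claim that
$$\mu_S[\theta]\ge h_G(\theta)/(6r)\qquad\text{for all }\theta.\tag{4}$$
If not, by continuity some rational $\theta\ne0$ violates (4). Since (i) fails, $h_B(\theta)>3\mu_S[\theta]$. The set $E=\{j\in R:|\theta\cdot a_j|>h_B(\theta)/(2r)\}$ then has $\mu_S(E)\le r$. By Lemma 2.5(b), restriction to $R\setminus E$ gives (ii). This proves (4).

By (4), $\bigcup_{x\in S}\mathcal Z(x)$ spans $\mathbb R^r$. Choose $r$ vectors $b_l$ in this union whose absolute determinant is at least half the supremum. By Cramer's rule,
$$\mu_S[\theta]\le2r\max_l|\theta\cdot b_l| .$$
Let $x^*\in S$ be the average of $r$ points whose zonotopes contain the $b_l$, together with the points supplied by Lemma 2.8. Put $\rho_j=\|x_j^*\|$. We averaged at most $45L$ points, so by concavity each of them satisfies
$$\|x_j\|\le45L\rho_j\qquad(j\in R).\tag{5}$$
Thus $b_l\in45L\,\mathcal Z(x^*)$, and (4) gives
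$$G\subseteq540Lr^2\,\mathcal Z(x^*)\subseteq L^4\mathcal Z(x^*).\tag{6}$$

Next we show that $x^*$ is regular. Suppose that $q_{x^*}(\theta)\le L^2$. By (5) and Lemma 2.8, $q_x(\theta)\le L^7$ on $S$. Hence the set $E=\{j\in R:\|\theta\cdot a_j\|>H^{-3}\}$ has
$$\mu_S(E)\le L^7H^6\le H^7/3 .$$
Since (ii) fails, Lemma 2.5 shows that the $a_j$ $(j\in R\setminus E)$ generate $\mathbb Z^r$, and that $\mathcal F[\theta,R\setminus E]$ is not a lift. So on $R\setminus E$ the integers nearest to $\theta\cdot a_j$ have the form $\zeta\cdot a_j$, and $\zeta$ must be integral.

The vector $\theta'=\theta-\zeta$ satisfies $|\theta'\cdot a_j|\le H^{-3}$ on $R\setminus E$. The slab case of Lemma 2.5(b) is excluded too, so $h_B(\theta')\le2rH^{-3}\le L^{-3}$. Hence $x^*$ is regular.

Now take a basis $g_l\in G$ with dual basis $\theta_l\in G^\circ$. By (6) there are $u^l\in\mathbb R^R$ with $Au^l=g_l$ and $|u^l_j|\le L^4\rho_j$. The linear map $\Psi(y)=\sum_l(\theta_l\cdot y)u^l$ satisfies $A\Psi(y)=y$, and
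$$|\Psi(y)_j|\le rL^{-2}\rho_j\le\rho_j/4\qquad\text{for }y\in L^{-6}G .$$
Let $u^0$ minimize $w_Ru$ over the symmetric set $K=\{u\in\mathbb R^R:Au=0,\ |u_j|\le\rho_j/4\}$. Then $w_R(u^0+u)\le0$ for every $u\in K$.

Write $x^*=\sum_i\lambda_i\bar x^i$ as a convex combination of bad points, and let $y^i=A\bar x^i$. By hypothesis $y^i-Ax^*\in L^{-6}G$. In the coordinates $R$, define
$$\tilde x^i=x^*+u^0+\Psi(y^i-Ax^*).$$
Then $A\tilde x^i=y^i$ and $|\tilde x^i_j-x^*_j|\le\rho_j/2$. Lemma 2.7 gives $\hat x^i\in\operatorname{conv}\{z\in\{0,1\}^R:Az=y^i\}$ with $\hat x^i-\tilde x^i\in K$. Therefore
$$w_R\hat x^i\le w_Rx^*+w_R\Psi(y^i-Ax^*).$$
The last term averages to zero under the weights $\lambda_i$. So $\sum_i\lambda_iw_R\hat x^i\le\sum_i\lambda_iw_R\bar x^i$, and some $i$ has $w_R\hat x^i\le w_R\bar x^i$. That $\bar x^i$ is not bad, a contradiction. ■

### 2.4 Envelopes

Fixing $Ax$ after every change of frame would cost too many levels. We keep only approximate information about it.

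**Definition 2.10** *An* envelope *for $(Q,\mathcal F)$ is a body $G$ that contains $B$, the zonotopes $\mathcal Z(x)$ for $x\in Q$, and the vectors $L^6A(x-x')$ for $x,x'\in Q$.*

When indices leave the frame, the envelope may have to grow. The next lemma shows that, if somewhat more indices are removed, the decrease in $\Phi$ pays for the growth.

**Lemma 2.11** *Assume $k\ge L^{600\log L}$. Let $G$ be an envelope for $(Q,\mathcal F)$. Suppose that the reduction $\mathcal F[\theta,R\setminus E]$ decreases $\Phi$ by at least 1, and that $\mu_Q(E)\le H^7$. Then there are a set $E^+$ with $E\subseteq E^+\subseteq R$, and an envelope $G^+$ for $Q$ and $\mathcal F^+=\mathcal F[\theta,R\setminus E^+]$, such that*
$$\mu_Q(E^+)\le H^9,\qquad \Gamma:=\Phi(\mathcal F)-\Phi(\mathcal F^+)\ge1,\qquad\log\nu(G^+)\le\log\nu(G)+40\,\Gamma .$$
*Each volume is taken in the coordinates of its own frame.*

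*Proof.* For $t\ge1$ let
$$g(t)=\log\frac{\operatorname{vol}(B)}{\operatorname{vol}(B\cap t^{-1}G)} .$$
Since $B\subseteq G$, we have $0\le g(t)\le r\log t$. Consider the values $t=H^7L^{10i}$ for $0\le i\le\lceil2\log L\rceil$. Because $H\ge L^{30\log L}$, they are all at most $H^8$, so $g\le16L$ at each of them. Hence $1+g$ cannot double at every step. We obtain a $t\in[H^7,H^8]$ with
$$g(L^{10}t)\le2g(t)+1.\tag{7}$$

Let $E_t=\{j\in R:a_j\notin t^{-1}G\}$ and $E^+=E\cup E_t$. Take a basis in $G$ with dual basis $\theta_l\in G^\circ$. Each $j\in E_t$ has $\sum_l|\theta_l\cdot a_j|>1/t$. As $G$ contains the zonotopes, $\mu_Q(E_t)\le t\sum_l\mu_Q[\theta_l]\le rt$. Thus
$$\mu_Q(E^+)\le2rt\le H^9.\tag{8}$$

The frame $\mathcal F^+$ is a restriction of $\mathcal F[\theta,R\setminus E]$, so $\Gamma\ge1$. Let $\mathcal F'$ be the restriction of $\mathcal F$ to $R'=R\setminus E^+$, with $r',U,B',\nu'$ as in Lemma 2.5. The body $B\cap t^{-1}G$ contains both $B'$ and $t^{-1}B$. Lemma 2.5(a) gives $\nu'(B')\le t^{r-r'}2^{-g(t)}\nu(B)$. Using $t\le H^8$ and $\nu'(B')\le\nu(B)$, we get
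$$g(t)\le\log\frac{\nu(B)}{\nu'(B')}+8(r-r')\log H\le8\big(\Phi(\mathcal F)-\Phi(\mathcal F')\big)\le8\Gamma.\tag{9}$$

Put $G_1=G+4L^6rt\,B$. By (8) and Lemma 1.7(a), for $x,x'\in Q$,
$$L^6\sum_{j\in R'}a_j(x_j-x'_j)=L^6A(x-x')-L^6\sum_{j\in E^+}a_j(x_j-x_j')\in G_1 .$$
Also $G$ contains $B'$ and the zonotopes of $\mathcal F'$. So $G_2=G_1\cap U$ is an envelope for $(Q,\mathcal F')$.

We have $4L^6rt\le L^{10}t/(2r^2)$. Lemma 2.5(a), Lemma 1.8(e), (7) and (9) now give
$$\log\nu'(G_2)\le\log\nu(G_1)\le\log\nu(G)+g(L^{10}t)+3\le\log\nu(G)+20\Gamma .$$

If $\mathcal F^+$ is not a lift, take $G^+=G_2$. Otherwise take
$$G^+=\{(y,s):\ y\in G_2,\ |s-\theta\cdot y|\le2L^6kH^{-3}\}.$$
This is an envelope by Lemma 1.7(a), since $|n_j-\theta\cdot a_j|\le H^{-3}$ on $R'$ and $\mu_Q(R')\le k$. Lemma 2.5(c) gives $\nu(G^+)\le k\,\nu'(G_2)$ and $\Gamma\ge\log H$. As $\log k=20\log H\le20\Gamma$, the bound follows. ■

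### 2.5 Proof of Lemma 2.3

We build the tree in rounds. Each round starts at a node $Q$ equipped with a frame and an envelope. At the root we use the initial frame and $G=2L^6kB$, which is an envelope by Lemma 1.7(a). The potential
$$\Theta=\log\nu(G)+41\,\Phi(\mathcal F)$$
is always nonnegative, and initially it is at most $3L+82L=85L$. Each round will decrease it by at least 1.

If $r=0$, then $p$ vanishes on $R$. The node is settled on $R$, by taking $z$ to minimize $w_Rz$, and we stop.

If $r\ge1$ and $Q$ has no bad points, we *close* the node as follows. By Lemma 1.8(c) and (1), $\mathbb Z^r$ has a basis with $\prod_lh_G(\theta_l)\le2^{87L}$. Each factor is at least 1, because $B\subseteq G$. The integral form $\theta_l\cdot Ax$ has range of length at most $h_G(\theta_l)$ on $Q$. We can therefore fix all $r$ forms in $O(L)$ levels. On the resulting leaves $Ax$ is integral and no point is bad. Since $Az=Ax$ implies $p_Rz=p_Rx$, these leaves are settled on $R$.

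Otherwise apply Lemma 2.9. Make the split of Lemma 1.7(c), with weights $|\theta\cdot a_j|$ on $R$ in case (i), and with the indicator of $E$ in case (ii). One child has no bad points, and we close it. Let $Q'$ be the other child.

In case (i), $\mu_{Q'}[\theta]\le h_G(\theta)/(2r)$. Bisect $\theta\cdot Ax$ a total of $\lceil\log2r\rceil$ times. On each resulting node its range has length at most $L^{-6}h_G(\theta)/(2r)$. Hence
$$G\cap\{y:|\theta\cdot y|\le h_G(\theta)/(2r)\}$$
is an envelope there. By Lemma 1.8(d), $\Theta$ decreases by at least 1.

In case (ii), $\mu_{Q'}(E)\le H^7$. Replace the frame and the envelope by those of Lemma 2.11. Then $\Theta$ decreases by at least $41\Gamma-40\Gamma\ge1$.

So every path has at most $85L$ rounds of $O(\log L)$ levels each, followed by at most one closing step. The depth is $O(L\log L)$. Case (ii) occurs at most $2L$ times on a path, since it decreases $\Phi$ by at least 1. At any leaf, the indices that have left the frame therefore have mass at most $2LH^9\le H^{10}=\sqrt k$. ■

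### 2.6 Proof of Theorem 2.1(b)

We first obtain the conclusion of Lemma 2.3 for all $L^{160}\le k\le W$, using $O(L^4)$ levels of counting splits.

Start with the initial frame. Rank zero is handled as before. Otherwise, by Lemma 1.8(c), $\mathbb Z^r$ has a basis with $h_B(\theta_l)\le2^{4L}$ for all $l$. Expanding its coefficients in binary writes $\theta_l\cdot Ax$ as an integer combination of $O(L)$ counts $x(I)$ with $I\subseteq J$. Each count has range of length at most $2k$. So $O(L^3)$ levels of counting splits make $Ax$ a constant integer vector.

If the node now has no bad points, it is settled on $R$. Otherwise apply Lemma 2.9 with $G=B$. Case (i) is impossible, so (ii) holds. The form used in Lemma 1.7(c) for the set $E$ is, up to a constant, a difference of two counts. Fix both counts. Each resulting node either has no bad points, and is settled on $R$, or gives $E$ mass at most $H^7$. In the latter case pass to $\mathcal F[\theta,R\setminus E]$ and repeat. There are at most $2L$ repetitions, and the removed indices have mass at most $2LH^7\le\sqrt k$.

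After at most $\log L$ such stages, the unsettled indices have mass at most $L^{160}$. Divide them into two sets according to the value of $z_j$ in Lemma 1.7(b), and treat each set $I$ in turn. Complementing all variables of $I$ preserves counting splits within $I$. So we may assume $x(I)\le3L^{160}$.

Fix $x(I)=n$. For each $h=0,\dots,n-1$, run the binary search on $s$ from the proof of Lemma 2.2. Afterwards every $x(I_{\le s})$ is an integer, and hence so is the count of every class $\{j\in I:p_j=s\}$. Choosing that many items of least weight from each class shows that the node is settled on $I$. This takes $O(L^{161})$ levels. ■

## 3 Knapsack problems and programs with few rows

The usual separation into large and small items [14] turns Theorem 2.1 into a statement about arbitrary costs.

**Lemma 3.1** *Let $Q\subseteq[0,1]^N$ be a polytope, $J$ an index set, $c\in\mathbb R^J_+$, $w\in\mathbb Z^J$, $V>0$ and $0<\delta\le1/4$. There is a split tree over $Q$ of depth $O(D(\delta))$ with the following property. For every point $x$ of a leaf with $c_Jx\le V$, there is $z\in\{0,1\}^J$ with*
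$$|c_Jz-c_Jx|\le\delta V,\qquad w_Jz\le w_Jx .$$
*Counting splits achieve the same with depth $(\log(1/\delta))^{O(1)}$.*

*Proof.* Partition $J$ into
$$J_0=\{j:c_j>V\},\qquad J_1=\{j:\delta V/2<c_j\le V\},\qquad J_2=\{j:c_j\le\delta V/2\}.$$
Split on $x(J_0)\le0$ or $x(J_0)\ge1$. In the first child, split on $x(J_1)\le\lfloor2/\delta\rfloor$ or $x(J_1)\ge\lfloor2/\delta\rfloor+1$. In both splits the second child has $c_Jx>V$ and needs no further work.

On $J_1$ put $\tau=\delta^2V/8$ and $p_j=\lfloor c_j/\tau\rfloor$. Then $2/\delta\le p_j\le8/\delta^2$, so
$$\tau p_j\le c_j\le(1+\delta/2)\tau p_j .$$
Apply Theorem 2.1 to the remaining node and the set $J_1$, with $W=8/\delta^2$.

Let $x$ lie in a resulting leaf, with $c_Jx\le V$. On $J_0$ take $z=0$. On $J_1$ take the vector given by Theorem 2.1. With $\beta=p_{J_1}x$, both $c_{J_1}x$ and $c_{J_1}z$ lie in $[\tau\beta,(1+\delta/2)\tau\beta]$. Since $\tau\beta\le V$, they differ by at most $\delta V/2$.

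On $J_2$, minimize $w$ over $\{x'\in[0,1]^{J_2}:c_{J_2}x'=c_{J_2}x\}$. An optimal vertex has at most one fractional coordinate. Round it in a direction that does not increase the weight. This changes the cost by at most $\delta V/2$. ■

### 3.1 Proof of Theorems 1.1 and 1.3

Apply Lemma 3.1 to the LP relaxation, with $J=\{1,\dots,N\}$ and $\delta=\epsilon/2$.

For $\mathcal{KMAX}$ take $V=2v^Z$. An optimal LP vertex has at most one fractional coordinate, and each item fits by itself, so $V$ bounds the LP value. Every point $x$ of a leaf therefore yields a feasible $z$ with $c^Tz\ge c^Tx-\epsilon v^Z$. Hence $c^Tx\le(1+\epsilon)v^Z$.

For $\mathcal{KMIN}$ take $V=v^Z$ and use the weights $-w$. Every point $x$ of a leaf with $c^Tx\le v^Z$ yields a feasible $z$ with $c^Tz\le c^Tx+\epsilon v^Z/2$. Hence $c^Tx\ge(1-\epsilon/2)v^Z\ge v^Z/(1+\epsilon)$. ■

### 3.2 Proof of Theorem 1.5

Fix the $m$ entries of $Mx$, using $O(L)$ levels. Put $T=4N\Delta$ and $p_j=\sum_iT^{i-1}M_{ij}$. At each resulting node apply Theorem 2.1(a) to all indices, with $w=c$ and $W=T^m$.

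For a point $x$ of a leaf, we obtain a 0/1 vector $z$ with $p^Tz=p^Tx$ and $c^Tz\le c^Tx$. The entries of $M(z-x)$ are integers of absolute value less than $T$. So $p^T(z-x)=0$ forces $Mz=Mx$. Thus $z$ is feasible and $c^Tx\ge v^Z$. Conversely, every feasible 0/1 vector lies in a leaf. ■

## 4 Single-node fixed-charge sets

Here we prove Theorem 1.4. The extra difficulty is to locate the marginal arc without paying $\log N$ levels.

We may assume that $V=v^Z>0$ and, exchanging $I^+$ and $I^-$ if necessary, that $b>0$. Let $\delta=\epsilon/8$. As in [7], write $\kappa_j=f_j+c_ju_j$ for the cost of a saturated arc.

A *partial solution* is a pair $(z,y)$ on the arcs of $I^+$, with $z$ binary and $0\le y_j\le u_jz_j$. Its *flow* is $y(I^+)$. Any partial solution with flow at least $b$ costs at least $V$, since scaling down $y$ makes it feasible.

For each multiple $\gamma$ of $\delta V$ in $[0,2V]$, choose a partial solution $(z^\gamma,y^\gamma)$ of maximum flow among those of cost at most $\gamma$. Let $d(\gamma)=\max\{0,\,b-y^\gamma(I^+)\}$. List the arcs of $I^+$ by nondecreasing $c_j$.

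**Lemma 4.1** *The list can be cut into $O(\delta^{-2})$ consecutive blocks with the following property. Let $K$ be a block with more than one arc, with least and greatest unit costs $\lambda$ and $\lambda'$. Then for every $\gamma$:*

*(a) $c_Ky^\gamma\le\delta V$;*

*(b) either $\lambda d(\gamma)\ge V$ or $(\lambda'-\lambda)d(\gamma)\le\delta V$.*

*Proof.* Both conditions pass to sub-blocks, so it suffices to make $O(1/\delta)$ cuts for each $\gamma$. For (a), follow the running sum of $c_jy_j^\gamma/(\delta V)$, and make a singleton block of each arc at which its integer part changes. For (b), put the arcs with $c_jd(\gamma)\ge V$ in one block, and group the others by the value of $\lfloor c_jd(\gamma)/(\delta V)\rfloor$. ■

*Proof of Theorem 1.4.* Every LP solution has $u_{I^+}x\ge b$. Perform binary search over the initial unions of blocks $P$, using the splits $u_Px\le b-1\ \vee\ u_Px\ge b$. After $O(\log(1/\delta))$ levels, each node has a block $K$, preceded by a set of arcs $C$, such that throughout the node
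$$u_Cx<b\le u_Cx+u_Kx .$$
Apply Lemma 3.1 to the projection of the node onto the $x$ variables, with index set $C$, costs $\kappa$ and weights $-u$. At each resulting leaf apply it again, with index set $K$, costs $f$ and weights $-u$. The total depth is $O(D(\epsilon))$.

Let $(x,y)$ be a point of a leaf, of cost $V'<V$. It suffices to show that $V\le V'+4\delta V$, since $1-4\delta\ge1/(1+\epsilon)$.

Let $\lambda,\lambda'$ be the least and greatest unit costs in $K$. Put $e=b-u_Cx$, so that $0<e\le u_Kx$. Since $y(I^+)\ge b$,
$$c_{I^+}y\ge\lambda b-\sum_{j\in C}(\lambda-c_j)u_jx_j=\lambda e+\sum_{j\in C}c_ju_jx_j .$$
Consequently
$$V'\ge\kappa_Cx+f_Kx+\lambda e.\tag{10}$$
Each term on the right is less than $V$. Lemma 3.1 thus supplies sets $C'\subseteq C$ and $K'\subseteq K$ with
$$\kappa(C')\le\kappa_Cx+\delta V,\qquad u(C')\ge b-e,\qquad f(K')\le f_Kx+\delta V,\qquad u(K')\ge e .$$

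If $K$ is a single arc, saturate $C'$ and send $e$ units on $K'$. The flow is at least $b$, and by (10) the cost is at most $V'+2\delta V$, as required.

Otherwise, let $\gamma$ be the least multiple of $\delta V$ with $\gamma\ge\kappa(C')$. Then $\gamma\le\kappa_Cx+2\delta V\le2V$. Saturating $C'$ shows that $d:=d(\gamma)\le e$. Hence $\lambda d<V$, and Lemma 4.1(b) gives
$$\lambda'd\le\lambda e+\delta V.\tag{11}$$

Suppose first that $y^\gamma(K')+d\le e$. Start from $(z^\gamma,y^\gamma)$ and open all arcs of $K'$. They have spare capacity at least $d$, so we can send $d$ more units on them. The flow is at least $b$. By (10) and (11), the cost is at most
$$\gamma+f(K')+\lambda'd\le V'+4\delta V .$$

Suppose instead that $y^\gamma(K')+d>e$. Saturate $C'$, open $K'$, and give the arcs of $K'$ their flows from $y^\gamma$. Adding at most $d$ units raises the flow on $K'$ to at least $e$. The total flow is then at least $b$. By Lemma 4.1(a), (10) and (11), the cost is at most
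$$\kappa(C')+f(K')+\delta V+\lambda'd\le V'+4\delta V .$$

In both cases $V\le V'+4\delta V$. ■

## 5 A lower bound

We prove Theorem 1.2 by combining the midpoint argument used for branching lower bounds (see [10]) with a convexity device going back to Behrend [5].

Let $n=\lfloor1/(100\epsilon)\rfloor$; we may assume $n\ge2$. For each $g=1,\dots,n$ introduce two items $g$ and $g'$, with
$$c_g=20n+g,\quad s_g=g^2,\qquad\qquad c_{g'}=30n-2g,\quad s_{g'}=-2g^2 .$$
Put $\beta=70n$, so that $\epsilon\beta<1$.

**Lemma 5.1** *Every 0/1 vector $z$ with $c^Tz=\beta$ has $s^Tz>0$.*

*Proof.* Such a vector selects at most three items. Say that $n_1$ are unprimed and $n_2$ are primed. Then $|(20n_1+30n_2-70)n|\le6n$, which forces $n_1=2$ and $n_2=1$. If the items are $g,h,l'$, then $g\ne h$ and $g+h=2l$. So $s^Tz=g^2+h^2-2l^2=(g-h)^2/2>0$. ■

*Proof of Theorem 1.2.* Let $T=1+\sum_j|s_j|$ and $b=T\beta$.

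For $\mathcal{KMAX}$ use the weights $w=Tc+s$. By Lemma 5.1, $v^Z\le\beta-1<\beta/(1+\epsilon)$. For $\mathcal{KMIN}$ use $w=Tc-s$. This instance is feasible, and Lemma 5.1 gives $v^Z\ge\beta+1>(1+\epsilon)\beta$. In both cases $0<w_j\le b$. It follows that a tree of the required accuracy has no leaf containing a point of objective value $\beta$.

Let $X^g$ be the integer vector with entry 2 at $g$, entry 1 at $g'$, and zeros elsewhere. Then $c^TX^g=\beta$ and $s^TX^g=0$, so $w^TX^g=b$. Although $X^g$ lies outside the cube, it satisfies one side of every split. It therefore determines a path from the root to a leaf.

Suppose that $X^g$ and $X^h$, with $g\ne h$, determine the same path. Their midpoint satisfies all branching constraints on that path. It also lies in $[0,1]^{2n}$, has weight $b$, and has objective value $\beta$. So it belongs to the leaf, which is impossible. The tree has at least $n$ leaves. ■
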